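\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Oh}{\mathrm{O}}

\begin{document}
\title{A Short Proof of Global Practical Convergence for Suboptimal
Active Disturbance Rejection Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Shakouri and Emami
for their suboptimal active disturbance rejection controller (S-ADRC).
For a second-order plant with known input gain, whose unknown dynamics
has a bounded rate and is bounded for bounded states, one Lyapunov
inequality yields boundedness and an $\Oh(\varepsilon)$ ultimate bound,
where $1/\varepsilon$ is the observer bandwidth. Their approximate
optimality conditions, at large times when the derivative gain is
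unsaturated, follow by inspection if the adjoint variables may be chosen
freely. For the adjoint given by the Riccati equation, they follow under
Lipschitz conditions that the original proof also uses. An example shows
that the condition on the Riccati solution cannot be dropped.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egulating} a plant without a model, and at a moderate
energy cost, calls for ideas from two lines of work. Active disturbance
rejection control (ADRC) estimates the unknown dynamics with an extended
state observer and cancels it \cite{zheng,guo}. State-dependent Riccati
equation (SDRE) control uses a model to approach the necessary conditions
of optimality \cite{mracek,cimen}. Shakouri and Emami \cite{se} combined
the two in the S-ADRC, whose derivative gain depends on the estimated
state, and stated a convergence theorem and a suboptimality theorem.

To our knowledge, the only proofs available are those of \cite{se}. The
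convergence proof uses the mechanical energy, whose derivative is only
semidefinite even without observer error. It therefore needs a separate
argument for the velocity, a comparison with a constant-gain system for
the position, and a limiting argument for attractivity. The suboptimality
proof imports two results of SDRE theory and perturbs them.

Oscillators whose damping varies between positive constants have long
been known to be asymptotically stable \cite{levin,artstein}. Adding a
small multiple of the position to the velocity makes the energy decay
exponentially. This device is familiar from damped wave equations
\cite[Ch.~IV]{temam}, and related strict Lyapunov functions are used for
time-varying friction \cite{mazenc}. Neither the device nor the observer
estimate below, which follows \cite{zheng,guo,se}, is new.

In this letter, we show that these two tools suffice. One inequality
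replaces the three arguments above, under the same hypotheses, and gives
an explicit order of convergence. No SDRE theory is then needed, because
at large times every term in the optimality conditions that is free of
the adjoint is small whenever the gain is unsaturated. The statement of
\cite[Thm.~2]{se} leaves the adjoint unspecified, whereas its proof uses
the Riccati adjoint together with Lipschitz provisos. We prove both
versions, and show that the second is false if the provisos are removed.

\section{Preliminaries}

\subsection{Notations}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$.
Variables as subscripts of $f$ and $H$ indicate partial derivatives.
Constants in $\Oh(\varepsilon)$ depend on neither $\varepsilon$ nor $t$.
A property holds \emph{eventually} if it holds for all $t\geq t_0$, where
$t_0$ may depend on $\varepsilon$ and the initial conditions.

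\subsection{Problem statement}

The plant is
\begin{equation}\label{plant}
\dot x_1=x_2,\quad \dot x_2=f(x_1,x_2,u,t)+gu,\quad y=x_1,
\end{equation}
with $f$ continuous. Put $x_3=f(x_1,x_2,u,t)$,
$\xi=[x_1,\ x_2]^\top$, and $x=[x_1,\ x_2,\ x_3]^\top$. We adopt the
assumption of \cite{se}, needing its rate bound only along solutions.

\begin{assumption}\label{ass}
The constant $g\neq0$ is known. Along closed-loop solutions, $x_3$ is
absolutely continuous and $|\dot x_3|\leq\varphi$ for a fixed
$\varphi>0$. On bounded sets of $\xi$, the function $f$ is bounded
uniformly in $u$ and $t$.
\end{assumption}

For $q_1,q_2,r>0$, the cost
$\frac12\int_0^\infty(q_1x_1^2+q_2x_2^2+ru^2)\,\mathrm dt$ has the
Hamiltonian
\[
H=\tfrac12(q_1x_1^2+q_2x_2^2+ru^2)+\lambda_1x_2+\lambda_2(f+gu).
\]
Whenever $H$ is discussed, $f$ is understood to be differentiable in
$(x_1,x_2,u)$. The necessary conditions of optimality ask for an adjoint
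$\lambda=[\lambda_1,\ \lambda_2]^\top$ that annihilates the residuals
\begin{subequations}\label{res}
\begin{align}
H_u&=ru+(g+f_u)\lambda_2,\\
\dot\lambda_1+H_{x_1}&=q_1x_1+\dot\lambda_1+f_{x_1}\lambda_2,\\
\dot\lambda_2+H_{x_2}&=q_2x_2+\dot\lambda_2+\lambda_1+f_{x_2}\lambda_2.
\end{align}
\end{subequations}

\begin{problem}
Under Assumption~\ref{ass}, bound the state of \eqref{plant} and the
residuals \eqref{res} along the response to the S-ADRC.
\end{problem}

\section{Results}

The S-ADRC of \cite{se} uses the observer
\begin{equation}\label{obs}
\left\{\begin{aligned}
\dot{\hat x}_1&=\hat x_2+\alpha_1(y-\hat x_1)/\varepsilon,\\
\dot{\hat x}_2&=\hat x_3+\alpha_2(y-\hat x_1)/\varepsilon^2+gu,\\
\dot{\hat x}_3&=\alpha_3(y-\hat x_1)/\varepsilon^3,
\end{aligned}\right.
\end{equation}
where $0<\varepsilon<1$ and the matrix
\[
E=\begin{bmatrix}-\alpha_1&1&0\\-\alpha_2&0&1\\-\alpha_3&0&0\end{bmatrix}
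\]
is Hurwitz. Fix $c,\gamma>0$ with $\|\exp(Et)\|\leq c\exp(-\gamma t)$ for
$t\geq0$. Given $0<\rho<p$, $\beta>2(p+\rho)$, and $\delta>0$, define
\[
a(x)=\frac{x_3-\rho x_1}{x_2},\qquad b(x)=\sqrt{a(x)^2+\beta}.
\]
The control law is
\begin{equation}\label{ctrl}
u=-\frac1g(p\hat x_1+d\hat x_2+\hat x_3),\qquad
d=\min\{\delta,b(\hat x)\},
\end{equation}
with $d=\delta$ when $\hat x_2=0$. The product $d\hat x_2$ is continuous
in $\hat x$, so closed-loop solutions exist locally.

\subsection{S-ADRC Convergence}

The first result is \cite[Thm.~1]{se}, with a rate in its second item.

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold and let $E$ be Hurwitz. For any
$0<\varepsilon<1$ and any initial conditions, every solution of
\eqref{plant}, \eqref{obs}, \eqref{ctrl} extends to $[0,\infty)$, and:
\begin{enumerate}
\item $x$ is bounded on $[0,\infty)$.
\item Eventually $\|\xi\|=\Oh(\varepsilon)$. In particular,
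$\lim_{\varepsilon\to0}\limsup_{t\to\infty}\|\xi(t)\|=0$.
\item Eventually $\|x-\hat x\|=\Oh(\varepsilon)$.
\end{enumerate}
\hfill$\bullet$
\end{theorem}

The limit written $x\to0$ in \cite{se} concerns the plant state $\xi$. It
cannot include $x_3$, since $f\equiv1$ is admissible.

\subsubsection*{Proof of Theorem~\ref{thm1}}
We work on a maximal interval of existence. Let $\tilde x=x-\hat x$ and
$e=[\tilde x_1/\varepsilon^2,\ \tilde x_2/\varepsilon,\ \tilde x_3]^\top$.
Subtracting \eqref{obs} from \eqref{plant} gives
$\dot e=\varepsilon^{-1}Ee+[0,\ 0,\ \dot x_3]^\top$. By variation of
constants,
\begin{equation}\label{err}
\|\tilde x\|\leq\|e\|\leq
c\exp(-\gamma t/\varepsilon)\|e(0)\|+c\varphi\varepsilon/\gamma .
\end{equation}
Substituting \eqref{ctrl} into \eqref{plant} gives
\begin{equation}\label{osc}
\dot x_2=-px_1-dx_2+w,\qquad w=p\tilde x_1+d\tilde x_2+\tilde x_3 .
\end{equation}
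Since $\min\{\delta,\sqrt\beta\}\leq d\leq\delta$, there is a constant
$\kappa>0$, depending only on $p,\beta,\delta$, with
$3\kappa\leq d\leq p/\kappa$. Set
\[
z=x_2+\kappa x_1,\qquad V=px_1^2+z^2 .
\]
Squaring $z-x_2=\kappa x_1$ shows that $2zx_2\geq z^2-\kappa^2x_1^2$.
Hence
\begin{equation}\label{key}
\begin{split}
\dot V&=-2\kappa px_1^2-2(d-\kappa)zx_2+2zw\\
&\leq-\kappa px_1^2-2\kappa z^2+2zw
\ \leq\ -\kappa V+w^2/\kappa .
\end{split}
\end{equation}

By \eqref{err}, $\tilde x$ and $w$ are bounded. By \eqref{key}, so is
$V$, which is a positive-definite quadratic form in $\xi$.
Assumption~\ref{ass} then bounds $x_3$. Thus $x$ and $\hat x$ are
bounded, the solution is global, and item~1 holds. Item~3 follows from
\eqref{err}, and it makes $w$ eventually $\Oh(\varepsilon)$. Now
\eqref{key} gives
$\limsup V\leq\kappa^{-2}\limsup w^2=\Oh(\varepsilon^2)$, which proves
item~2.\hfill$\blacksquare$

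\begin{remark}\label{joint}
The limit in item~2 also holds when $\varepsilon\to0$ and $t\to\infty$
jointly, despite the peaking of the observer. Take $\kappa\leq\gamma$, and
let $C$ denote constants that may depend on the initial conditions but
not on $\varepsilon$. Put $\theta=\varepsilon\alpha_2/\alpha_3$ (note that
$\alpha_3=-\det E\neq0$) and $v=\hat x_2+\theta\tilde x_3$. The output
injections cancel in $\dot v$, leaving
\[
\dot x_1=v+\omega_1,\qquad \dot v=-px_1-dv+\omega_2,
\]
where $\omega_1=\tilde x_2-\theta\tilde x_3$ and
$\omega_2=p\tilde x_1+\theta d\tilde x_3+\theta\dot x_3$. By \eqref{err},
\[
\|\omega\|\leq C\varepsilon(\|e\|+\varphi)
\leq C\big(\varepsilon^{-1}\exp(-\gamma t/\varepsilon)+\varepsilon\big).
\]
Regard $d$ as a given function of time. Calculation \eqref{key} with
$w=0$ bounds the transition matrix of this linear system by
$C\exp(-\kappa(t-s)/2)$. Variation of constants then bounds $|x_1|+|v|$
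by $C(\exp(-\kappa t/2)+\varepsilon)$. Finally, $x_2=v+\omega_1$, and
$\varepsilon^{-1}\exp(-\gamma/\varepsilon)\leq2\varepsilon/\gamma^2$, so
\[
\|\xi(t)\|\leq C\big(\exp(-\kappa t/2)+\varepsilon\big),\qquad t\geq1 .
\]
\end{remark}

\subsection{S-ADRC Suboptimality}

Let $\mathcal T=\{t:\hat x_2\neq0,\ b(\hat x)\leq\delta\}$ be the set of
times at which the gain is unsaturated. These are the times at which
$\hat x$ belongs to the set $\mathcal X$ of \cite{se}. As there, the
response is called \emph{suboptimal} if, eventually on $\mathcal T$,
\begin{subequations}\label{sub}
\begin{align}
|H_u|&=\Oh(\varepsilon),\label{suba}\\
|\dot\lambda_i+H_{x_i}|&=\Oh(\varepsilon),\quad i=1,2.\label{subb}
\end{align}
\end{subequations}
The weights used in \cite{se} are
\begin{equation}\label{weights}
\frac{q_1}{r}=\frac{p^2-\rho^2}{g^2},\qquad
\frac{q_2}{r}=\frac{\beta-2(p+\rho)}{g^2}.
\end{equation}
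With $A=\left[\begin{smallmatrix}0&1\\ \rho&a(x)\end{smallmatrix}\right]$,
$B=[0,\ g]^\top$, and $Q=\mathrm{diag}(q_1,q_2)$, substitution shows that
the stabilizing solution of $A^\top P+PA-PBB^\top P/r+Q=0$ is
\begin{equation}\label{P}
P(x)=\frac{r}{g^2}
\begin{bmatrix}pb(x)-\rho a(x)&p+\rho\\ p+\rho&a(x)+b(x)\end{bmatrix}.
\end{equation}
Write $\Pi(t)=P(x(t))$. We call $\lambda=\Pi\xi$, defined when
$x_2\neq0$, the \emph{Riccati adjoint}.

\begin{theorem}\label{thm2}
Under the hypotheses of Theorem~\ref{thm1}, with weights
\eqref{weights}, the following hold eventually on $\mathcal T$:
\begin{enumerate}
\item Conditions \eqref{sub} are satisfied by some adjoint, namely
$\lambda\equiv0$.
\item If $f_{x_1}$, $f_{x_2}$, and $f_u$ are bounded, the Riccati adjoint
satisfies \eqref{suba} wherever it is defined.
\item If, in addition, $\Pi$ and $\dot\Pi$ exist and are bounded
independently of $\varepsilon$, eventually on $\mathcal T$, it also
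satisfies \eqref{subb}.
\end{enumerate}
\hfill$\bullet$
\end{theorem}

Item~1 is \cite[Thm.~2]{se} with the adjoint quantified existentially, as
in the necessary conditions. Items~2 and~3 are that theorem for the
adjoint used in its proof. That proof takes $P$ and all other terms to be
Lipschitz. This implies our hypotheses, because $x$ and $\dot x$ are
bounded at the times concerned, by \eqref{small} below and
Assumption~\ref{ass}. Bounds of this type are customary in SDRE theory
\cite{mracek}.

\subsubsection*{Proof of Theorem~\ref{thm2}}
By Theorem~\ref{thm1}, $\tilde x$, $\hat x_1$, and $\hat x_2$ are
eventually $\Oh(\varepsilon)$. On $\mathcal T$ we have
$|a(\hat x)|\leq\delta$, so
$|\hat x_3|\leq\rho|\hat x_1|+\delta|\hat x_2|$. Therefore, by
\eqref{ctrl} and \eqref{plant}, eventually on $\mathcal T$,
\begin{equation}\label{small}
\|x\|+|u|+\|\dot\xi\|=\Oh(\varepsilon).
\end{equation}
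The first term of each residual in \eqref{res} is thus
$\Oh(\varepsilon)$, which proves item~1. For the Riccati adjoint,
\begin{equation}\label{lam2}
\lambda_2=\frac{r}{g^2}\big(px_1+x_3+\mathrm{sgn}(x_2)N(x)\big),
\end{equation}
where $N(x)=\sqrt{(x_3-\rho x_1)^2+\beta x_2^2}$. Hence
$\lambda_2=\Oh(\varepsilon)$, which proves item~2. Under the hypothesis
of item~3, both $\lambda=\Pi\xi$ and
$\dot\lambda=\dot\Pi\xi+\Pi\dot\xi$ are $\Oh(\varepsilon)$, and so is
every term in \eqref{res}.\hfill$\blacksquare$

\begin{remark}
Item~1 does not use \eqref{weights}. Thus \eqref{sub} is a weak notion of
optimality, and is largely a consequence of convergence. The weights do
matter during the transient. Suppose that $f_u=0$, $t\in\mathcal T$, and
$x_2\neq0$. For the Riccati adjoint, \eqref{ctrl} and \eqref{lam2} give
$H_u=(r/g)(p\tilde x_1+\tilde x_3+\Delta)$, where
\[
\Delta=\mathrm{sgn}(x_2)N(x)-\mathrm{sgn}(\hat x_2)N(\hat x).
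\]
If the signs agree, then $|\Delta|\leq N(\tilde x)$, since $N$ is a
seminorm. Otherwise
$N(\hat x)\leq\delta|\hat x_2|\leq\delta|\tilde x_2|$, and
$|\Delta|\leq N(\tilde x)+2\delta|\tilde x_2|$. So in this case
\eqref{suba} holds as soon as the observer has settled.
\end{remark}

\section{Example}

The following example is not needed for the proofs above. It shows that,
for the Riccati adjoint, \eqref{subb} does not follow from the hypotheses
listed in the statement of \cite[Thm.~2]{se}.

\begin{example}
Take $g=r=1$, $p=2$, $\rho=1$, $\beta=9$, $\delta=4$, and $q_1=q_2=3$.
Let $E$ be Hurwitz and $\varepsilon<\min\{1,\gamma/2\}$. For a small
$\eta>0$, independent of $\varepsilon$, let
\[
f=\eta\exp(-t)\sin(\exp t).
\]
Assumption~\ref{ass} holds with $\varphi=2\eta$, and
$f_{x_1}=f_{x_2}=f_u=0$. Start from $\xi(0)=[1,\ -5/6]^\top$ and
$\hat x(0)=[1,\ -5/6,\ 0]^\top$. All constants in $\Oh(\cdot)$ below are
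independent of $\eta$, $\varepsilon$, and $t$.

The vector $n=e-[0,\ 0,\ f]^\top$ satisfies $n(0)=0$ and
$\varepsilon\dot n=En+[0,\ f,\ 0]^\top$. Therefore
$\|n\|\leq(2c/\gamma)\eta\exp(-t)$, and $\tilde x$, $\hat x_3$, and $w$
are $\Oh(\eta\exp(-t))$.

Put $\mu=-x_2/x_1$. As long as $\mu$ stays in $[2/3,1]$, we have
$\exp(-t)\leq x_1\leq\exp(-2t/3)$, so both $a(x)$ and $a(\hat x)$ equal
$1/\mu+\Oh(\eta)$. For small $\eta$ they lie in $(0,8/5)$. Hence
$b(\hat x)<17/5<\delta$, and \eqref{osc} gives
\[
\dot\mu=\mu^2+2-\sqrt{1+9\mu^2}+\Oh(\eta).
\]
For small $\eta$, the right side is positive at $\mu=2/3$ and negative at
$\mu=1$. Thus $\mu$ never leaves $[2/3,1]$. It follows that
$\mathcal T=[0,\infty)$, that $\Pi$ is bounded, and that $\xi$,
$\dot\xi$, and $\lambda=\Pi\xi$ tend to zero.

Write $a=a(x)$ and $b=b(x)$. Differentiating $ax_2=f-x_1$ gives
$x_2\dot a=\eta\cos(\exp t)+\mathrm o(1)$ as $t\to\infty$. By \eqref{res}
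and \eqref{P}, the two residuals in \eqref{subb} differ by $\mathrm o(1)$
from the entries of
\[
\dot\Pi\xi=x_2\dot a
\begin{bmatrix}(1-2a/b)/\mu\\ 1+a/b\end{bmatrix}.
\]
Since $0<a/b<8/17$, both entries in brackets exceed $1/17$. Consequently,
\[
\limsup_{t\to\infty}|\dot\lambda_i+H_{x_i}|\geq\eta/17,\qquad i=1,2,
\]
however small $\varepsilon$ is, and \eqref{subb} fails.
\end{example}

\section{Conclusions}

The convergence theorem for the S-ADRC was derived, under its original
hypotheses, from the standard observer estimate and the single inequality
\eqref{key}. Of the derivative gain, that inequality uses only positive
upper and lower bounds. The suboptimality conditions were then read off
from the ultimate bound at unsaturated times. They hold for the zero
adjoint without further hypotheses, and for the Riccati adjoint when the
partial derivatives of $f$, the Riccati solution, and its rate are
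bounded. The bound on the rate cannot be omitted.

A comparison of the closed-loop cost with the optimal cost, which these
conditions do not provide, is left for future work.

\end{document}
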